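# On the Knee of Word and $k$-Gram Frequency Distributions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chierichetti, Kumar, and Pang explained the bend in word frequency plots with a two-stage model: a founding text of $n$ words fixes a vocabulary, from which the words of a corpus are drawn independently. They proved that the word probabilities follow, up to a factor $1+o(1)$, two power laws that meet near rank $n^\beta$. We strengthen this theorem in the same model, for every fixed choice of its parameters. The largest relative error over all ranks is shown to have exact order $n^{-\beta/2}$, and its limit law is found. The theorem is then extended to $k$-grams, for each fixed $k$ and at all ranks: the knee moves to rank $n^{k\beta}$, and each power law is corrected by a B-spline. Finally, we determine how long a corpus must be for its observed counts to follow these curves, for ranks up to any fixed fraction, less than one, of all $k$-grams.

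## 1 INTRODUCTION

Sort the words of a large corpus by frequency, and plot frequency against rank on logarithmic axes. Zipf's law [22] predicts a straight line. What one sees is a line that bends, at a rank called the *knee*, into a steeper one [10, 11, 13].

Chierichetti, Kumar, and Pang [3] derived the bend from a model with parameters $\alpha,\beta\in(0,1)$ and $\gamma>0$. A founding text of $n$ words is drawn from a power law with exponent $\alpha$. The corpus is then drawn from a power law with exponent $\gamma$, restricted to the words of that text. Their main result (Theorem 5.6 of [3]) says that the word probabilities decay with exponent $\gamma$ at ranks $o(n^\beta)$, and with exponent $\gamma/(1-\alpha)$ at ranks $\omega(n^\beta)$.

This leaves three questions. The theorem does not say how large its error is. It covers single words only: the $k$-gram theorem of [3] concerns a different source, a single power law with exponent above one, which has no knee. And it describes probabilities, whereas a plot shows counts. We address all three, keeping $\alpha,\beta,\gamma$ fixed and letting $n$ grow.

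We first give an explicit curve, normalization included, that approximates the word probabilities at all ranks at once. Its largest relative error, multiplied by $n^{\beta/2}$, converges in distribution to the supremum of a Gaussian process. No deterministic curve has an error of smaller order (Theorem 4.4).

Our main result determines the $k$-gram distribution of the model at every rank, for each fixed $k$ (Theorem 5.4). The probability of the $r$th $k$-gram is asymptotically proportional to

$$\Big(\frac{r}{S}\Big)^{-\gamma}\ \text{ for } 1\ll r\ll n^{k\beta},\qquad \Big(\frac{r}{n^{k\alpha\beta}S'}\Big)^{-\frac{\gamma}{1-\alpha}}\ \text{ for } n^{k\beta}\ll r\ll n^k,$$

where $S$ and $S'$ are explicit splines of degree $k-1$ in $\log r$. The knee and the two ends have explicit forms too. The case $k=1$ gives back the theorem of [3]. We also let $k$ grow: the number of $k$-grams above each relative probability level stays within a factor $1+o(1)$ of a deterministic function if and only if $k=o(n^{\beta/2})$ (Theorem 5.1).

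We then turn to a finite corpus, again with $k$ fixed. Let $R\to\infty$ with $R\le(1-\delta)n^k$. The sorted counts follow the curve on the first $R$ ranks if and only if the predicted count at rank $R$ diverges, however slowly (Theorem 6.3). For $\gamma=1$, the $k$-gram counts therefore follow the curve through its knee exactly when the corpus has $\omega((n^\beta\log n)^k)$ tokens.

## 2 RELATED WORK

Two regimes in word frequencies were reported by Ferrer i Cancho and Solé [10] and by Ha et al. [13]. Gerlach and Altmann [11] obtained them from a model of vocabulary growth, and Williams et al. [21] attributed them to the mixing of texts. More recently, De Giuli [4] discussed departures from a single exponent in the Random Language Model. Li and Fontanelli [18] bent a Zipf curve by keeping each word with a probability that depends on its rank, and computed the new curve from expected ranks.

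The closest work is [3], from which we take the model and the idea of counting the vocabulary words below each position in the language. Lemma 5.5 of [3] already describes the knee for $k=1$, parametrically and up to $1+o(1)$. Its proof concentrates the counts to within $n^{-\beta/2+\epsilon}$ of their means, but gives no rate for the curve, no lower bound, and no limit law. We know of no later sharpening of that theorem.

The first stage of the model is an occupancy scheme [12, 16]. Functional limit theorems for such schemes, such as those of Chebunin and Kovalevskii [2], follow the number of occupied boxes as the sample grows. We fix the sample, move along the boxes, and need relative errors. Our tools for this are classical: Poissonization, the Skorokhod embedding [20], and the Hájek–Rényi inequality [14].

For independent words from a single power law, Egghe [7, 8, 9] derived the rank-frequency function of $k$-grams and showed that the fitted exponents decrease with $k$. Theorem 6.1 of [3] obtains the factor $\log^{k-1}r$ from the Piltz divisor problem. Krieg [17] treats the same rearrangement problem for tensor powers of a fixed sequence. In our setting the sequence is random, changes with $n$, and has two exponents. Volumes of polytopes, of which our splines are a simple case, are familiar as leading constants in restricted divisor sums; see, e.g., [1].

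On finite samples, Dyer and Owen [6] determined how many words of a Zipf–Poisson ensemble appear in their correct order. Dębowski [5] discusses convergence of the empirical curve for a fixed memoryless source. We ask only that the sorted counts be right in ratio, and our source changes with $n$.

## 3 MODEL

We recall the model of [3]. Fix $\alpha,\beta\in(0,1)$ and $\gamma>0$. The language is $[N]=\{1,\dots,N\}$, where $N=\lceil n^{(1-\alpha\beta)/(1-\alpha)}\rceil$. Write $\zeta_N(\alpha)=\sum_{i\le N}i^{-\alpha}$.

(i) The founding text consists of $n$ independent words, each equal to $i$ with probability $p_i=i^{-\alpha}/\zeta_N(\alpha)$. The *vocabulary* $V$ is the set of words that occur in it.

(ii) Given $V$, the words of the corpus are independent, each equal to $i\in V$ with probability $i^{-\gamma}/Z$, where $Z=\sum_{i\in V}i^{-\gamma}$.

A $k$-gram $(i_1,\dots,i_k)\in V^k$ thus has probability $(i_1\cdots i_k)^{-\gamma}/Z^k$. Sort the $k$-grams by non-decreasing product, breaking ties arbitrarily. The $r$th one has product $X_{k,r}$ and probability

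$$\pi_{k,r}=X_{k,r}^{-\gamma}/Z^k .$$

## 4 THEORETICAL ANALYSIS

This section treats single words. Here and later, lemmas are proved in the Appendix and theorems where they are stated.

### 4.1 Preliminaries

Limits are taken as $n\to\infty$, and $n$ is assumed large. Constants may depend on $\alpha,\beta,\gamma$, and, outside Section 5.1, on $k$. We write $f\sim g$ for $f/g\to1$, and $f\asymp g$ when the ratio lies between positive constants. The symbols $O_P$ and $o_P$ denote bounds in probability.

Define $\kappa=(n/\zeta_N(\alpha))^{1/\alpha}$, so that $np_i=(\kappa/i)^\alpha$. Since $\zeta_N(\alpha)\sim N^{1-\alpha}/(1-\alpha)$,

$$\kappa\sim(1-\alpha)^{1/\alpha}n^\beta,\qquad \kappa^\alpha N^{1-\alpha}\sim(1-\alpha)n,\qquad N/\kappa\to\infty. \tag{1}$$

For $y>0$, let

$$\varphi(y)=1-e^{-y^{-\alpha}},\qquad F(y)=\int_0^y\varphi,\qquad \sigma(y)=\int_0^y\varphi(1-\varphi),\qquad \eta(y)=\frac{y\varphi(y)}{F(y)}.$$

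The weight $w_i=\varphi(i/\kappa)$ approximates $\Pr[i\in V]$. We compare the random quantities on the left below with the deterministic ones on the right:

$$A(x)=|V\cap[1,x]|,\qquad M(x)=\sum_{i\le\min(x,N)}w_i,$$

$$Z(s)=\sum_{i\in V}i^{-s},\qquad \bar Z(s)=\sum_{i\le N}w_i\,i^{-s}.$$

We abbreviate $\bar Z=\bar Z(\gamma)$.

**Lemma 4.1.** *(i) $F(y)\sim y$ as $y\to0$, and $F(y)\sim y^{1-\alpha}/(1-\alpha)$ as $y\to\infty$. The function $\eta$ takes values in $[1-\alpha,1]$ and has limits at $0$ and $\infty$.*

*(ii) Uniformly for $j\in[N]$, $(1-O(1/\kappa))\,\kappa F(j/\kappa)\le M(j)\le\kappa F(j/\kappa)$. In particular, $M(N)\sim n$.*

*(iii)*
$$\bar Z\sim\begin{cases}\zeta(\gamma),&\gamma>1,\\ \beta\log n,&\gamma=1,\\ \kappa^{1-\gamma}\,\Gamma\big(1-\tfrac{1-\gamma}{\alpha}\big)/(1-\gamma),&1-\alpha<\gamma<1,\\ \kappa^\alpha\log(N/\kappa),&\gamma=1-\alpha,\\ \kappa^\alpha N^{1-\alpha-\gamma}/(1-\alpha-\gamma),&\gamma<1-\alpha.\end{cases}$$

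### 4.2 Word frequency distribution

We start with the relative error of $M$. Let $W$ be a standard Brownian motion, and put

$$Y_n(y)=\sqrt\kappa\Big(\frac{A(\kappa y)}{M(\kappa y)}-1\Big),\qquad Y(y)=\frac{W(\sigma(y))}{F(y)},$$

with $Y_n(y)=0$ for $y<1/\kappa$.

**Lemma 4.2.** *Almost surely, $Y$ is continuous and tends to $0$ at $0$ and at $\infty$. For each $n$, one can define $V$ and $W$ on one probability space so that $\sup_{y>0}|Y_n(y)-Y(y)|=o_P(1)$.*

The error is thus created around the knee. Earlier words are almost all present, and later counts are large enough to average out. The same fluctuations affect the normalizing factor, but only for some exponents. Define

$$\Xi_s=\frac{\int_0^\infty W(\sigma(y))\,y^{-s-1}dy}{\int_0^\infty F(y)\,y^{-s-1}dy}\quad\text{if }1-\alpha<s<1,\qquad \Xi_s=0\quad\text{otherwise}.$$

**Lemma 4.3.** *On the same space, $\sqrt\kappa\,\log(Z(s)/\bar Z(s))=\Xi_s+o_P(1)$ for each fixed $s>0$. If $1-\alpha<s<1$, then $\Xi_s$ is normal with positive variance.*

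We can now state the sharp form of the word frequency law.

**Theorem 4.4.** *Let $\pi^*_r=\big(\kappa F^{-1}(r/\kappa)\big)^{-\gamma}/\bar Z$.*

*(i) In distribution,*
$$\sqrt\kappa\,\max_{1\le r\le|V|}\Big|\log\frac{\pi_{1,r}}{\pi^*_r}\Big|\ \longrightarrow\ \sup_{y>0}\Big|\frac{\gamma\,W(\sigma(y))}{y\varphi(y)}-\Xi_\gamma\Big|,$$
*and the limit is almost surely finite and positive.*

*(ii) For each $\delta>0$ there is $c>0$ such that, for large $n$ and any deterministic positive numbers $\pi'_r$, we have $\max_r|\log(\pi_{1,r}/\pi'_r)|\ge c/\sqrt\kappa$ with probability at least $1-\delta$.*

*Proof.* Put $y_r=X_{1,r}/\kappa$ and $y^*_r=F^{-1}(r/\kappa)$. Since $A(X_{1,r})=r$, Lemmas 4.1(ii) and 4.2 give, uniformly in $r$,

$$\log F(y^*_r)-\log F(y_r)=\frac{Y(y_r)+o_P(1)}{\sqrt\kappa}.$$

The derivative of $\log F$ with respect to $\log y$ is $\eta$. By Lemma 4.1(i), it is at least $1-\alpha$ and is uniformly continuous in $\log y$. The mean value theorem therefore gives

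$$\sqrt\kappa\,\log\frac{y^*_r}{y_r}=\frac{Y(y_r)}{\eta(y_r)}+o_P(1), \tag{2}$$

uniformly in $r$. Together with Lemma 4.3,

$$\sqrt\kappa\,\log\frac{\pi_{1,r}}{\pi^*_r}=\gamma\frac{Y(y_r)}{\eta(y_r)}-\Xi_\gamma+o_P(1).$$

The function $Y/\eta=W(\sigma(y))/(y\varphi(y))$ is continuous, vanishes at both ends, and is almost surely not identically zero. Since $|V|/\kappa\to\infty$ in probability, the points $y^*_r$ become dense in every compact subset of $(0,\infty)$. By (2), so do the points $y_r$. This proves (i).

For (ii), take $r=\lfloor\kappa\rfloor$. With probability $1-o(1)$ we have $1\in V$, and then $\log(\pi_{1,r}/\pi_{1,1})=-\gamma\log(\kappa y_r)$. By (2), this variable, centered and multiplied by $\sqrt\kappa$, converges to a non-degenerate normal law. The distribution functions converge uniformly. So, for small $c$ and large $n$, every interval of length $4c/\sqrt\kappa$ contains the variable with probability at most $\delta$. If the maximum in (ii) is below $c/\sqrt\kappa$, then the variable is within $2c/\sqrt\kappa$ of $\log(\pi'_r/\pi'_1)$. ∎

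By Lemma 4.1(i) and (1), $\kappa F^{-1}(r/\kappa)$ is asymptotic to $r$ for $r=o(n^\beta)$, and to $(r/n^{\alpha\beta})^{1/(1-\alpha)}$ for $r=\omega(n^\beta)$. These are the two power laws of [3].

## 5 $k$-GRAM FREQUENCY DISTRIBUTION

### 5.1 Concentration

Let $A_k(x)$ be the number of $k$-grams in $V^k$ with product at most $x$. When $1\in V$, this is the number of $k$-grams that are at least $x^{-\gamma}$ times as likely as the first. Define

$$M_k(x)=\sum_{\substack{i_1,\dots,i_k\in[N]\\ i_1\cdots i_k\le x}}w_{i_1}\cdots w_{i_k},\qquad \Delta_k=\sup_{x\ge1}\Big|\log\frac{A_k(x)}{M_k(x)}\Big| .$$

**Theorem 5.1.** *For each $\delta>0$ there are $c,C>0$ such that, for large $n$, with probability at least $1-\delta$,*

$$\frac{ck}{\sqrt\kappa}\le\Delta_k\le\frac{Ck}{\sqrt\kappa}\qquad\text{for all }k\ge1 .$$

*For any given $k=k(n)$, the lower bound still holds with probability at least $1-\delta$ if $M_k$ is replaced by any deterministic positive non-decreasing function. Hence a deterministic approximation with error $o_P(1)$ exists if and only if $k=o(n^{\beta/2})$.*

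*Proof.* For $k\ge2$,

$$A_k(x)=\sum_{i\in V}A_{k-1}(x/i)\le e^{\Delta_{k-1}}\sum_{i\in V}M_{k-1}(x/i).$$

The last sum equals $\sum w_{j_1}\cdots w_{j_{k-1}}A(x/(j_1\cdots j_{k-1}))$, which is at most $e^{\Delta_1}M_k(x)$. The reverse inequalities are analogous. Thus $\Delta_k\le k\Delta_1$, and $\Delta_1=O_P(\kappa^{-1/2})$ by Lemma 4.2.

For $s>0$,

$$Z(s)^k=s\int_1^\infty A_k(x)x^{-s-1}dx,\qquad \bar Z(s)^k=s\int_1^\infty M_k(x)x^{-s-1}dx. \tag{3}$$

So $\Delta_k\ge k|\log(Z(s)/\bar Z(s))|$ for all $k$. Take $s=1-\alpha/2$ and apply Lemma 4.3. Replacing $M_k$ only replaces $\log\bar Z(s)$ by another deterministic number, and the argument for Theorem 4.4(ii) applies. ∎

From now on $k$ is fixed, and we work on the event

$$\mathcal E=\{\Delta_1\le\kappa^{-1/4}\},$$

which has probability $1-o(1)$. All estimates are uniform over the vocabularies in $\mathcal E$. On this event $|V|\sim n$ and, by (3), $Z\sim\bar Z$. Also, $V$ contains each fixed initial segment $[j]$, because $A(j)>j-1$ for large $n$.

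### 5.2 A smooth counting function

The continuous analogue of $M_k$ is

$$L_k(x)=\int_{\substack{z\in[1,N]^k\\ z_1\cdots z_k\le x}}\ \prod_{j=1}^k\varphi(z_j/\kappa)\,dz ,$$

with $L_0(x)=\mathbf 1[x\ge1]$. Three functions describe its shape.

The first is the B-spline $B_k$, the density of a sum of $k$ independent uniform variables on $[0,1]$. We use it in the scaled form

$$S_k(z;b)=b^{k-1}B_k(z/b)=\frac1{(k-1)!}\sum_{0\le j<z/b}(-1)^j\binom kj(z-jb)^{k-1},\qquad 0<z<kb .$$

For example, $S_1=1$ and $S_2(z;b)=\min(z,2b-z)$. The other two are

$$F_k(y)=\int_{\substack{z\in(0,\infty)^k\\ z_1\cdots z_k\le y}}\ \prod_{j=1}^k\varphi(z_j)\,dz,\qquad Q_k(y)=y\sum_{j=0}^{k-1}\frac{\log^j(1/y)}{j!}\quad(0<y\le1).$$

The function $F_k$ is finite, because $F_k(y)\le y^s(\int_0^\infty z^{-s}\varphi(z)dz)^k$ for $1-\alpha<s<1$. It is continuous and strictly increasing from $0$ to $\infty$, and $F_1=F$. The function $Q_k$ is the distribution function of a product of $k$ independent uniform variables.

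Put $a=\log\kappa$ and $\ell=\log(N/\kappa)$.

**Lemma 5.2.** *(i) If $d=\min(u,ka-u)\ge1$, then $L_k(e^u)=(1+O(1/d))\,e^uS_k(u;a)$.*

*(ii) For fixed $y>0$, $L_k(\kappa^ky)\sim\kappa^kF_k(y)$.*

*(iii) If $d=\min(t,k\ell-t)\ge1$, then $L_k(\kappa^ke^t)=(1+O(1/d))\,\kappa^ke^{(1-\alpha)t}S_k(t;\ell)/(1-\alpha)$.*

*(iv) For fixed $0<y\le1$, $L_k(N^ky)\sim n^kQ_k(y^{1-\alpha})$.*

The splines arise as follows. On a logarithmic scale, the density of words is close to one exponential on an interval of length $a$, and to another on an interval of length $\ell$. Multiplying words convolves these densities. Below $\kappa^k$ the first interval dominates, and above $\kappa^k$ the second does.

The next lemma links $L_k$ to $A_k$. It rests on the log-concavity of that density.

**Lemma 5.3.** *(i) $\log L_k(e^u)$ is concave for $u>0$, and $L_k/L_{k-1}$ is non-decreasing on $(1,\infty)$.*

*(ii) For $x\ge2$, $L_{k-1}(x)/L_k(x)=O(1/\log\min(x,\kappa))$. On $\mathcal E$,*
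$$1-o(1)\le\frac{A_k(x)}{L_k(x)}\le1+O\Big(\frac1{\log\min(x,\kappa)}\Big).$$

*(iii) $L_k(\lambda x)\le C\lambda^2L_k(x)$ for all $x\ge2$ and $\lambda\ge1$.*

*(iv) For each $\lambda>1$ there is $c>0$ such that $L_k(\lambda x)\ge(1+c)L_k(x)$ for $1<x\le N^k/\lambda$.*

### 5.3 The knee

We now invert these estimates to obtain the main result.

**Theorem 5.4.** *Fix $k\ge1$. On the event $\mathcal E$, of probability $1-o(1)$, we have $|V|\sim n$, and every sequence of ranks $r=r(n)\le|V|^k$ in one of the following ranges satisfies*

$$\pi_{k,r}\sim\bar Z^{-k}\,x_r^{-\gamma}.$$

*(o) If $r$ is bounded, $x_r$ is the $r$th smallest product of an ordered $k$-tuple of positive integers, counted with multiplicity.*

*(i) If $r\to\infty$ and $r=o(n^{k\beta})$,*
$$x_r=\frac r{S_k(\log r;\ \beta\log n)} .$$

*(ii) If $r/\kappa^k\to q\in(0,\infty)$, $x_r=\kappa^kF_k^{-1}(q)$.*

*(iii) If $r=\omega(n^{k\beta})$ and $r=o(n^k)$,*
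$$x_r=\bigg(\frac r{n^{k\alpha\beta}\,S_k\big(\log(r/n^{k\beta});\ (1-\beta)\log n\big)}\bigg)^{\frac1{1-\alpha}} .$$

*(iv) If $r/n^k\to q\in(0,1]$, $x_r=N^k\,Q_k^{-1}(q)^{1/(1-\alpha)}$.*

Every sequence of ranks has a subsequence in one of these ranges, so the theorem describes the whole curve.

*Proof.* Since $Z\sim\bar Z$, we need $X_{k,r}\sim x_r$. Case (o) holds because $V$ contains each fixed initial segment. In the other cases $x_r\to\infty$, so $A_k(\lambda x_r)\sim L_k(\lambda x_r)$ for each fixed $\lambda>0$, by Lemma 5.3(ii). It is then enough to show that $L_k(\lambda x_r)/r$ has a limit below $1$ for $\lambda<1$, and above $1$ for $\lambda>1$.

Cases (ii) and (iv) follow from the same parts of Lemma 5.2 and strict monotonicity. When $q=1$ in (iv), the upper bound is just $X_{k,r}\le N^k$.

For the rest we need two properties of the spline. The function $B_k$ is positive and Lipschitz on $(0,k)$, symmetric about $k/2$, and equal to $y^{k-1}/(k-1)!$ on $(0,1)$. So $B_k(y)\asymp\min(y,k-y)^{k-1}$, and $\log B_k$ has local Lipschitz constant $O(1/\min(y,k-y))$. With $d=\min(z,kb-z)$, the function $\log S_k$ then has local Lipschitz constant $O(1/d)$ in both variables. Hence

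$$S_k(z;b)\asymp d^{k-1},\qquad S_k(z+o(d);\,b+o(d))\sim S_k(z;b). \tag{4}$$

In case (i), let $z=\log r$ and $b=\beta\log n$, so that $d\to\infty$. We have $a=b+O(1)$ and, by (4), $\log(\lambda x_r)=z+O(\log d)$. Lemma 5.2(i) and (4) give

$$L_k(\lambda x_r)\sim\lambda x_rS_k(z;b)=\lambda r .$$

In case (iii), let $z=\log(r/n^{k\beta})$ and $b=(1-\beta)\log n$, so that again $d\to\infty$. Put $t=\log(\lambda x_r/\kappa^k)$. Then $(1-\alpha)\ell=b+O(1)$ and $(1-\alpha)t=z+O(\log d)$. By homogeneity and (4), $S_k(t;\ell)\sim(1-\alpha)^{1-k}S_k(z;b)$. Lemma 5.2(iii) and (1) give

$$L_k(\lambda x_r)\sim\Big(\frac{\kappa^\alpha}{1-\alpha}\Big)^k(\lambda x_r)^{1-\alpha}S_k(z;b)\sim\lambda^{1-\alpha}r .\qquad∎$$

For $k=1$ both splines equal $1$, and we recover Theorem 5.6 of [3]. For $\gamma>1$ and $1\ll r\le n^\beta$, the head has the form

$$\pi_{k,r}\sim\zeta(\gamma)^{-k}\Big(\frac{\log^{k-1}r}{(k-1)!\,r}\Big)^\gamma$$

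of Theorem 6.1 of [3]. For $k\ge2$, that form is only the first of $2k$ polynomial pieces. The curve passes through $k-1$ more of them before its exponent changes at rank $n^{k\beta}$.

The concavity and the flattening with $k$ discussed in [3] also hold along the whole curve. Define $\tilde\pi_k(r)=\bar Z^{-k}L_k^{-1}(r)^{-\gamma}$, where $L_k^{-1}(r)=N^k$ for $r\ge L_k(N^k)$.

**Corollary 5.5.** *On $\mathcal E$, $\pi_{k,r}\sim\tilde\pi_k(r)$ whenever $r\to\infty$ and $r\le|V|^k$. On a log-log plot, $\tilde\pi_k$ is concave for $r<L_k(N^k)$. There is a constant $r_0$ such that $\tilde\pi_{k+1}$ is no steeper than $\tilde\pi_k$ at every rank $r_0\le r<L_k(N^k)$.*

*Proof.* Let $x=L_k^{-1}(r)$, which diverges because $L_k(x)\le x^k$. Fix $\lambda>1$. Lemma 5.3(ii) and (iv) give $A_k(x/\lambda)<r$, and also $A_k(\lambda x)\ge r$ if $\lambda x\le N^k$. If $\lambda x>N^k$, then $X_{k,r}\le\lambda x$ trivially. Hence $X_{k,r}\sim x$.

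The slope of the plot is $-\gamma/\eta_k(x)$, where $\eta_k(x)=xL_k'(x)/L_k(x)$. By Lemma 5.3(i), $\eta_k$ is non-increasing, which gives concavity, and $\eta_{k+1}\ge\eta_k$. By Lemma 5.3(ii), $L_{k+1}\ge L_k$ beyond a constant $x_0$. So for $r\ge x_0^k$, the point $x'=L_{k+1}^{-1}(r)$ is at most $x$, and $\eta_{k+1}(x')\ge\eta_{k+1}(x)\ge\eta_k(x)$. ∎

## 6 FINITE CORPORA

Consider a corpus of $m+k-1$ words, with $m=m(n)$. It has $m$ overlapping windows of length $k$. Let $K_r$ be the number of windows that contain the $k$-gram of rank $r$. Given $V$, its mean is $\mu_r=m\pi_{k,r}$. The observed curve is the sequence $f_1\ge f_2\ge\cdots$ obtained by sorting the $K_r$.

A union bound over individual $k$-grams would require expected counts of order $\log n$. We avoid this by allowing a small fraction of the counts to be wrong. The next lemma shows that the curve is regular enough to absorb them.

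**Lemma 6.1.** *On $\mathcal E$, the following hold.*

*(i) $|\{s:\mu_s\ge y\mu_r\}|\le Cy^{-2/\gamma}r$ for all $r$ and all $0<y\le1$.*

*(ii) For each $\lambda>1$ there is $\epsilon\in(0,1]$ such that $\mu_{r'}\ge\mu_r/\lambda$ whenever $r\le r'\le\min((1+\epsilon)r,|V|^k)$.*

Overlaps cost only a factor $k$ in the Chernoff exponent. This is a standard bound for partly dependent sums [15]. Let $\Lambda(z,\mu)=z\log(z/\mu)-z+\mu$.

**Lemma 6.2.** *Given $V$, the number $e^{-\Lambda(z,\mu_s)/k}$ bounds $\Pr[K_s\ge z]$ when $z\ge\mu_s$, and bounds $\Pr[K_s\le z]$ when $0<z\le\mu_s$.*

**Theorem 6.3.** *Fix $k\ge1$ and $\delta\in(0,1)$. Let $R=R(n)\to\infty$ with $R\le(1-\delta)n^k$. Then*

$$\max_{r\le R}\Big|\frac{f_r}{m\pi_{k,r}}-1\Big|=o_P(1)\qquad\text{if and only if}\qquad m\,\tilde\pi_k(R)\to\infty .$$

*Proof.* Condition on a vocabulary in $\mathcal E$. By Corollary 5.5, $\mu_R\sim m\tilde\pi_k(R)$.

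Suppose first that $\mu_R\to\infty$. Fix $\lambda>1$, and take $\epsilon\le\delta$ as in Lemma 6.1(ii). Then $(1+\epsilon)R\le|V|^k$. Say that a rank $r$ has *level* $j$ if $\lambda^j\le\mu_r<\lambda^{j+1}$. Consider the non-empty levels with $\lambda^{j+2}>\mu_R$, and let $r_j$ be the smallest rank of level $j$. Define

$$U_j=|\{s\ge r_j:K_s\ge\lambda^{j+2}\}|,\qquad U'_j=|\{s:\mu_s\ge\lambda^j,\ K_s<\lambda^{j-1}\}| .$$

In the following estimates, constants may depend on $\lambda$.

A rank $s\ge r_j$ has $\mu_s=y\lambda^{j+1}$ with $y<1$. Using $\log(1/y)\ge1-y$,

$$\Lambda(\lambda^{j+2},\mu_s)\ge\lambda^{j+1}\big(\lambda\log\lambda-\lambda+1+(\lambda-1)\log(1/y)\big).$$

So, by Lemma 6.2, it contributes at most $e^{-c\lambda^j}y^{c\lambda^j}$ to $\mathbf E U_j$. By Lemma 6.1(i), at most $C2^{2i/\gamma}r_j$ ranks have $2^{-i-1}\le y<2^{-i}$. For large $n$ we have $c\lambda^j\ge2/\gamma+1$, and summing over $i\ge0$ gives $\mathbf EU_j\le Cr_je^{-c\lambda^j}$.

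At most $Cr_j$ ranks have $\mu_s\ge\lambda^j$, and each of them has $\Lambda(\lambda^{j-1},\mu_s)\ge\lambda^{j-1}(\lambda-1-\log\lambda)$. Hence $\mathbf EU'_j\le Cr_je^{-c\lambda^j}$ as well. By Markov's inequality,

$$U_j,\ U'_j\le\epsilon r_j/2\quad\text{for all the levels considered}, \tag{5}$$

except with probability $O\big(\epsilon^{-1}\sum_{\lambda^{j+2}>\mu_R}e^{-c\lambda^j}\big)=o(1)$.

Assume (5) and let $r\le R$. Put $r^-=\lceil r/(1+\epsilon)\rceil$, and let $j$ be its level. The integer $U_j$ is at most $\lfloor\epsilon r/2\rfloor\le r-r^-$. So at most $r_j-1+U_j\le r-1$ counts reach $\lambda^{j+2}$, and

$$f_r<\lambda^{j+2}\le\lambda^2\mu_{r^-}\le\lambda^3\mu_r .$$

Next put $r^+=\lfloor(1+\epsilon)r\rfloor$, and let $j$ be its level. This level is among those considered, since $\mu_{r^+}\ge\mu_R/\lambda$. We have $U'_j\le\lfloor\epsilon r\rfloor=r^+-r$. So at least $r$ counts reach $\lambda^{j-1}$, and

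$$f_r\ge\lambda^{j-1}>\lambda^{-2}\mu_{r^+}\ge\lambda^{-3}\mu_r .$$

Since $\lambda>1$ was arbitrary, the condition is sufficient.

Conversely, suppose that along a subsequence $\mu_R\le H$, where $H\in\{\frac12,\frac32,\dots\}$ is fixed. If $\mu_R\le1/2$, the integer $f_R$ has relative error at least $1$. Otherwise, Lemma 6.1(i) gives $R\le C(\mu_s/\mu_R)^{2/\gamma}s$ for $s\le R$. Hence $\mu_s>H$ for all $s\le c'R$, with a constant $c'>0$. The first rank $s$ with $\mu_s\le H$ therefore diverges and is at most $R$. By Lemma 6.1(ii), $\mu_s/\mu_{s-1}\to1$, so $\mu_s\to H$. The integer $f_s$ then has relative error at least $1/(2H)-o(1)$. ∎

Take $R\asymp n^{k\beta}$. By Theorem 5.4(ii), the observed curve follows the model through the knee if and only if

$$m=\omega\big((\bar Z\,n^{\beta\gamma})^k\big).$$

By Lemma 4.1(iii), this threshold has order $n^{k\beta\gamma}$ for $\gamma>1$, order $(n^\beta\log n)^k$ for $\gamma=1$, and order $n^{k\beta}$ for $1-\alpha<\gamma<1$. In every case, the threshold for $k$-grams is the $k$th power of the threshold for words.

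## 7 CONCLUSIONS

We determined the exact order and the limit law of the error in the word frequency curve of the two-stage model. We extended the curve to $k$-grams, located its knee, and found the corpus length needed to observe it. These are asymptotic statements about the model, whose corpus words are independent, and we have not tested them on data. Two questions remain: what is the observed curve at the last ranks, or where expected counts stay bounded, and how does dependence between neighboring words move the knee?

## APPENDIX

### Proof of Lemma 4.1

(i) The limits follow from $\varphi(0+)=1$ and $\varphi(y)\sim y^{-\alpha}$ at infinity. Since $\varphi$ decreases, $F(y)\ge y\varphi(y)$. Since $y^\alpha\varphi(y)$ increases,

$$F(y)\le y^\alpha\varphi(y)\int_0^yz^{-\alpha}dz=\frac{y\varphi(y)}{1-\alpha}.$$

(ii) Comparing a monotone sum with its integral gives

$$0\le\kappa F(j/\kappa)-M(j)\le1-\varphi(j/\kappa)=e^{-(\kappa/j)^\alpha}.$$

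For $j\le\kappa$, the right side is $O(j/\kappa)$ and $\kappa F(j/\kappa)\ge\varphi(1)j$. For $j>\kappa$, it is at most $1$ and $\kappa F(j/\kappa)\ge\kappa F(1)$. The estimate of $M(N)$ follows from (i) and (1).

(iii) For $\gamma>1$, use dominated convergence. For $\gamma\le1$, monotonicity gives

$$\bar Z=\kappa^{1-\gamma}\int_{1/\kappa}^{N/\kappa}y^{-\gamma}\varphi(y)\,dy+O(1).$$

If $1-\alpha<\gamma<1$, the integral converges to $\Gamma(1-\frac{1-\gamma}\alpha)/(1-\gamma)$, by integration by parts and the substitution $t=y^{-\alpha}$. Otherwise it diverges at exactly one end, where $\varphi\sim1$ or $\varphi\sim y^{-\alpha}$ gives the stated order and constant. ∎

### Proof of Lemma 4.2

We have $\sigma(y)\le ye^{-y^{-\alpha}}$, $\sigma\le F$, and $\sigma(\infty)=\infty$. Almost surely, $W(t)=o(t^{1/3})$ at $0$ and $W(t)=o(t)$ at infinity. So $Y$ vanishes at both ends.

*Poissonization.* Extend the founding text to an infinite sequence. Let $V'$ be the vocabulary of its first $\Pi$ words, where $\Pi$ is an independent Poisson variable with mean $n$. The events $\{i\in V'\}$ are independent and have probabilities $w_i$. Let $A'$ be the counting function of $V'$.

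If $\Pi\ge n/2$, then, since $te^{-t/2}\le1-e^{-t}$ for $t\ge0$,

$$\Pr[i\in V\triangle V'\mid\Pi]\le|\Pi-n|\,p_ie^{-np_i/2}\le|\Pi-n|\,w_i/n .$$

Moreover,

$$\sup_{x\ge1}\frac{|A(x)-A'(x)|}{M(x)}\le\sum_{i\in V\triangle V'}\frac1{M(i)},\qquad \sum_{i\le N}\frac{w_i}{M(i)}\le1+\log\frac{M(N)}{M(1)}=O(\log n).$$

The supremum is therefore $O_P(n^{-1/2}\log n)$, which is $o_P(\kappa^{-1/2})$ because $\beta<1$. It suffices to prove the lemma for $V'$. We can then draw $V$ from its conditional law given $V'$.

*The two ends.* The process $D(j)=A'(j)-M(j)$ has independent centered increments with variances $v_i=w_i(1-w_i)$. As $M$ is positive and increasing, the Hájek–Rényi inequality [14] states that

$$\Pr\Big[\max_{j_0\le j\le j_1}\frac{|D(j)|}{M(j)}\ge\frac\epsilon{\sqrt\kappa}\Big]\le\frac\kappa{\epsilon^2}\Big(\sum_{i\le j_0}\frac{v_i}{M(j_0)^2}+\sum_{j_0<i\le j_1}\frac{v_i}{M(i)^2}\Big).$$

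Fix $T>1$. For $i\le\kappa$ we have $v_i\le e^{-(\kappa/i)^\alpha}\le C(i/\kappa)^2$ and $M(i)\ge\varphi(1)i$. So the bound for the range $1\le j\le\kappa/T$ is $O(1/(\epsilon^2T))$.

For the range from $j_0=\lfloor T\kappa\rfloor$ to $N$, use $v_i\le w_i$ and $w_i/M(i)^2\le1/M(i-1)-1/M(i)$. The bound is at most $2\kappa/(\epsilon^2M(j_0))$, which tends to $2/(\epsilon^2F(T))$. Both bounds vanish as $T\to\infty$.

*The middle.* Let $\tau_0=0$. Let $\tau_i$ be the first time after $\tau_{i-1}$ at which $W-W(\tau_{i-1})$ leaves the interval $(-w_i/\sqrt\kappa,\ (1-w_i)/\sqrt\kappa)$. Put $i$ in $V'$ if it leaves at the top. Then $V'$ has the right law, and $D(j)=\sqrt\kappa\,W(\tau_j)$.

The increments $\tau_i-\tau_{i-1}$ are independent, with means $v_i/\kappa$ and second moments $O(\kappa^{-2})$. By Kolmogorov's inequality and convergence of Riemann sums,

$$\max_{j\le T\kappa}|\tau_j-\sigma(j/\kappa)|=o_P(1).$$

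Also, $M(\kappa y)/\kappa\to F(y)$ uniformly on $[1/T,T]$. By continuity of $W$, the difference $\sqrt\kappa\,(A'(\kappa y)/M(\kappa y)-1)-Y(y)$ is $o_P(1)$ uniformly on that interval. Letting $T\to\infty$ completes the proof. ∎

### Proof of Lemma 4.3

By partial summation, that is, (3) with $k=1$,

$$\sqrt\kappa\,\big(Z(s)/\bar Z(s)-1\big)=\int Y_n\,d\nu_n=\int Y\,d\nu_n+o_P(1),$$

where $\nu_n$ is the probability measure with density proportional to $\kappa^{-1}M(\kappa y)y^{-s-1}$. By Lemma 4.1(ii), this function is at most $F(y)y^{-s-1}$ and converges to it pointwise.

If $1-\alpha<s<1$, the limit is integrable, and dominated convergence gives $\int Yd\nu_n\to\Xi_s$. The variable $\Xi_s$ is a linear functional of $W$ with variance proportional to $\int y^{-2s}d\sigma(y)$, which is positive and finite.

For other $s$, the limit is not integrable. By Fatou's lemma the normalizing constant of $\nu_n$ diverges, so the mass of each compact subset of $(0,\infty)$ tends to $0$. Since $Y$ vanishes at both ends, $\int Yd\nu_n\to0$. In both cases, taking logarithms changes the left side by $o_P(1)$. ∎

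### Proof of Lemma 5.2

The ratio $L_k(\kappa^ky)/\kappa^k$ is the integral defining $F_k(y)$, restricted to $[1/\kappa,N/\kappa]^k$. Dominated convergence gives (ii).

By Lemma 4.1(i) and (1), $L_1(Nz)/n\to z^{1-\alpha}$ for $0<z\le1$. This is the distribution function of $U^{1/(1-\alpha)}$, with $U$ uniform on $[0,1]$. Weak convergence passes to products of $k$ independent copies, which gives (iv).

We prove (i) and (iii) together. For (i), take $\theta=0$, $J=[-a,0]$, and $t=u-ka$. For (iii), take $\theta=\alpha$ and $J=[0,\ell]$. Let

$$g(v)=e^{\theta v}\varphi(e^v)\mathbf 1_{[-a,\ell]}(v).$$

Substituting $z_j=\kappa e^{v_j}$ gives

$$L_k(\kappa^ke^t)=\kappa^ke^{(1-\theta)t}\int_0^\infty e^{-(1-\theta)v}\,g^{*k}(t-v)\,dv. \tag{6}$$

Write $g=I+\rho$, where $I=\mathbf 1_J$. In both cases $|\rho(v)|\le e^{-\alpha|v|}$. To see this, put $z=e^{-\alpha v}$ and use $e^{-z}\le1/z$ for $v<0$, and $z-z^2/2\le1-e^{-z}\le z$ for $v>0$.

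For real $t$, let $d(t)$ be the distance from $t$ to the nearer endpoint of the dilated interval $kJ$. This function is $1$-Lipschitz, and equals the $d$ of the statement. On $kJ$, the function $I^{*k}(t)$ equals $S_k(u;a)$ in case (i) and $S_k(t;\ell)$ in case (iii). It has order $d(t)^{k-1}$ there, by the elementary bound in (4). So it suffices to show that, for $t\in kJ$ with $d(t)\ge1$, the integral in (6) equals

$$\frac{I^{*k}(t)}{1-\theta}+O\big(d(t)^{k-2}\big). \tag{7}$$

For $k=1$, split the integral at $v=d(t)/2$. The error is then seen to be $O(e^{-cd(t)})$, which suffices.

Let $k\ge2$. If $J=[0,b]$, the function $I^{*j}$ is supported on $[0,jb]$, and is at most $\min(t,jb-t)^{j-1}$ there. The case $J=[-b,0]$ is its reflection. Hence $I^{*j}(t)\le d(t)^{j-1}$ for all real $t$ and $1\le j\le k$. The convolution powers of $|\rho|$ are bounded and have bounded moments of each order. Therefore, for all real $t$,

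$$g^{*k}(t)-I^{*k}(t)=\sum_{j=0}^{k-1}\binom kj\big(I^{*j}*\rho^{*(k-j)}\big)(t)=O\big((1+d(t))^{k-2}\big).$$

If $J=[0,b]$, the derivative of $I^{*k}$ is $I^{*(k-1)}(t)-I^{*(k-1)}(t-b)$ almost everywhere, and both terms are at most $d(t)^{k-2}$. The same bound holds after reflection. Thus, for $v\ge0$,

$$g^{*k}(t-v)=I^{*k}(t)+O\big((1+v)(1+d(t)+v)^{k-2}\big).$$

Integrating against $e^{-(1-\theta)v}$ gives (7). ∎

### Proof of Lemma 5.3

(i) Let $h(u)=e^u\varphi(e^u/\kappa)\mathbf 1_{[0,\log N]}(u)$. On its support, $(\log h)'=1-\alpha z/(e^z-1)$ with $z=(\kappa e^{-u})^\alpha$. This decreases in $u$, so $h$ is log-concave. By Prékopa's theorem [19], a convolution of log-concave functions is log-concave. Hence so is $L_k(e^u)=(h^{*k}*\mathbf 1_{[0,\infty)})(u)$. Furthermore,

$$\frac{L_k(e^u)}{L_{k-1}(e^u)}=\int_0^\infty h(v)\,\frac{L_{k-1}(e^{u-v})}{L_{k-1}(e^u)}\,dv ,$$

and log-concavity makes the integrand non-decreasing in $u$.

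(ii) For $2\le x\le\kappa$, every factor $\varphi(z_j/\kappa)$ in the definition of $L_j(x)$ lies in $[\varphi(1),1]$. So, for $j\ge1$,

$$L_j(x)\asymp\int_0^{\log x}e^uu^{j-1}du\asymp x\log^{j-1}x .$$

Hence $L_{j-1}(x)/L_j(x)=O(1/\log x)$ in this range. By (i), the bound at $x=\kappa$ holds for all larger $x$.

Monotonicity of $\varphi$ gives $L_1\le M\le L_1+L_0$. Replacing one factor at a time, as in the proof of Theorem 5.1,

$$L_k\le M_k\le\sum_{j=0}^k\binom kjL_j=\Big(1+O\Big(\frac1{\log\min(x,\kappa)}\Big)\Big)L_k .$$

Finally, $\Delta_k\le k\kappa^{-1/4}$ on $\mathcal E$.

(iii) By (i), the ratio $L_k(\lambda x)/L_k(x)$ is non-increasing in $x$. So it is at most $L_k(2\lambda)/L_k(2)=O(\lambda\log^{k-1}(2\lambda))$, where we used $\varphi\le1$ in the numerator.

(iv) For the same reason, the ratio is at least $L_k(N^k)/L_k(N^k/\lambda)$. By Lemma 5.2(iv), this tends to $1/Q_k(\lambda^{\alpha-1})>1$. ∎

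### Proof of Lemma 6.1

(i) Lemma 5.3(ii) and (iii) give $A_k(\lambda x)\le C\lambda^2A_k(x)$ for $x\ge2$ and $\lambda\ge1$. This extends to $x\ge1$, because $A_k(1)=1$ and $A_k(2)\le k+1$. If $X_{k,r}\ge2$, then $A_k(X_{k,r}/2)<r$. If $X_{k,r}=1$, then $A_k(X_{k,r})=1$. In either case $A_k(\lambda X_{k,r})=O(\lambda^2r)$. Take $\lambda=y^{-1/\gamma}$.

(ii) Put $\lambda'=\lambda^{1/\gamma}$. We need $X_{k,r'}\le\lambda'X_{k,r}$. By Lemma 5.3(ii) and (iv), there are constants $c>0$ and $x_0\ge2$ such that

$$A_k(\lambda'x)\ge(1+c)A_k(x)\qquad\text{for }x_0\le x\le N^k/\lambda'.$$

Choose $\epsilon<\min(c,x_0^{-k})$. If $r<1/\epsilon$, then $r'=r$. Otherwise $r>x_0^k\ge A_k(x_0)$, so $X_{k,r}>x_0$. If $X_{k,r}\le N^k/\lambda'$, then $A_k(\lambda'X_{k,r})\ge(1+c)r\ge r'$, as required. If not, then $X_{k,r'}\le N^k<\lambda'X_{k,r}$. ∎

### Proof of Lemma 6.2

Group the windows by their starting position modulo $k$. Windows in one group are disjoint, so $K_s$ is a sum of $k$ binomial variables whose means add up to $\mu_s$. By Hölder's inequality, for all real $t$,

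$$\mathbf E\,e^{tK_s}\le\exp\big(\mu_s(e^{kt}-1)/k\big).$$

Apply Markov's inequality with $kt=\log(z/\mu_s)$. ∎
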